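# Differentially Private SGD with Gradient Clipping Adapts to Unknown Geometry at the Optimal Price $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Li, Fan and Li (2023) proved that differentially private SGD with gradient clipping (DP-SGD-GC) has utility $\widetilde O(\sqrt d/(n\epsilon))$ on smooth unconstrained problems with light-tailed gradient noise. Smaller bounds are known for objectives with low-dimensional structure, provided that the algorithm is tuned to that structure. We determine what is possible when no structure is promised. Under the hypotheses of Fang et al., and with the same prior knowledge, privately tuned DP-SGD-GC has excess risk $\widetilde O((\sqrt{d_{\rm eff}}+d^{1/4})/(n\epsilon))$ on convex problems. Here $d_{\rm eff}\le d$ is an unknown effective dimension, defined by the flatness of one minimizer. We prove that no private algorithm can lower the exponent $1/4$ in this guarantee. For nonconvex problems adaptation is free up to logarithms: the squared gradient norm is $\widetilde O(\sqrt{1+\tau}/(n\epsilon))$, where $\tau$ is the unknown supremum of the Hessian trace. In high dimension this is optimal among all private algorithms. Both results, and their lower bounds, extend to noise with only $k\ge2$ moments.

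## 1 Introduction

DP-SGD-GC (Abadi et al., 2016) clips each sampled gradient and adds Gaussian noise to all $d$ coordinates. Fang et al. (2023, Theorem 4.5) analyzed it for an average $f$ of $n$ smooth losses $f_i$ on $\mathbb R^d$, under the light-tail condition

$$\frac1n\sum_{i=1}^n\exp\big(\|\nabla f_i(w)-\nabla f(w)\|^2/\rho^2\big)\le e\qquad\forall w\in\mathbb R^d.\tag{LT}$$

With $N=n\epsilon$, they obtained the bound $\widetilde O(\sqrt d/N)$ for the convex excess risk and for the nonconvex squared gradient norm. Their parameters depend on the smoothness, on $\rho$ and on the initial objective gap, but not on the location of a minimizer or the shape of $f$. They left open the heavy-tailed case and the question of lower bounds.

Their bound is vacuous for $d\ge N^2$, even if $f$ is flat in almost every direction. Analyses that exploit flatness choose the step size for an assumed rank or spectrum, which is itself a property of the private data. We ask how far the bound can be improved without that information. Our contributions are as follows.

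- **Convex problems.** We replace $\sqrt d$ by $\sqrt{d_{\rm eff}}+d^{1/4}$. The algorithm knows neither $d_{\rm eff}$ nor the distance to a minimizer. For objectives of bounded Hessian trace, the error now vanishes for $d$ up to nearly $N^4$ instead of $N^2$.
- **The price of adaptation.** The term $d^{1/4}$ disappears when $d_{\rm eff}$ is known, and we prove that it is necessary otherwise. We also determine the trade-off between the errors on flatter and on sharper problems. To our knowledge this obstruction is new.
- **Nonconvex problems.** We replace $d$ by the unknown Hessian trace at only a logarithmic cost, and give a matching lower bound in high dimension.
- **Heavy tails.** All results hold, with the optimal exponents, under a $k$-th moment bound. Only the average $f$ needs to be smooth or convex.

Table 1: Utility bounds, omitting logarithms and problem constants. The matrix $H$ must dominate the Hessian at every point.

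| Work | Gradients | Structure used for tuning | Convex excess risk | Squared gradient norm |
|---|---|---|---|---|
| Fang et al. (2023) | (LT) | none | $\sqrt d/N$ | $\sqrt d/N$ |
| Song et al. (2021) | bounded | linear model, rank | $\sqrt{\rm rank}/N$ | |
| Zhang et al. (2024) | bounded | $\operatorname{tr}H$ | | $\sqrt{\operatorname{tr}H}/N$ |
| Arora et al. (2023) | bounded | none | | $(\sqrt d/N)^{4/3}$ |
| This paper | (LT) | none | $(\sqrt{d_{\rm eff}}+d^{1/4})/N$ | $\sqrt{1+\tau}/N$ |
| This paper | $k$ moments | none | $\big(\sqrt{d_{\rm eff}+d^{k/(2k-1)}}/N\big)^{1-1/k}$ | $(\sqrt{1+\tau}/N)^{1-1/(2k-1)}$ |

## 2 Related Work

Jain & Thakurta (2014) and Song et al. (2021) gave dimension-free bounds for generalized linear models. Li et al. (2022) treated gradients that lie near fixed subspaces. Ma et al. (2022) compared a regularized Langevin iteration with an arbitrary distribution, and obtained trace and log-determinant bounds for Lipschitz losses. Theirs is the closest antecedent of our Proposition 4.2, whose martingale comparator also accommodates clipping.

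Zhang et al. (2024) gave the nonconvex trace bound in Table 1 for Lipschitz losses with $-H\preceq\nabla^2f\preceq H$. Proposition 4.3 follows the same idea but needs only the pointwise trace. The two can differ greatly: $\log\sum_je^{w_j}$ has Hessian trace at most $1$, while $\operatorname{tr}H\ge d/4$. Variance reduction gives the rate $(\sqrt d/N)^{4/3}$ (Arora et al., 2023), and Lowy et al. (2024) improve it in low dimension.

For heavy tails and the ambient dimension, the exponent $1-1/k$ is known for convex problems (see Asi et al., 2024). Das et al. (2023) obtained $1-1/(2k-1)$ as a nonconvex upper bound. We separate small and large gradients as in Koloskova et al. (2023).

Private tuning is standard (Liu & Talwar, 2019), as is penalizing a candidate by its sensitivity (Raskhodnikova & Smith, 2016). Arora et al. (2022) adapt to the norm of the minimizer when all records are promised to follow a linear model. Asi et al. (2022) prove a different limit on private adaptation, for interpolation problems.

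Our lower bounds use fingerprinting (Bun et al., 2014), in a Gaussian form related to Kamath et al. (2019) and Narayanan (2023). Peter et al. (2024) studied its weak-accuracy regime. Our quadratic instance is the usual reduction from mean estimation (Bassily et al., 2014).

## 3 Preliminaries

**Notation.** Let $Z\sim\mathcal N(0,I_d)$, and let $\operatorname{clip}_C$ be the projection onto the Euclidean ball of radius $C$. We take $\epsilon\le1$, $\delta\le1/3$ and $N=n\epsilon$. The symbols $\widetilde O,\widetilde\Omega$ hide absolute constants and powers of logarithms of $n,d,1/\delta$ and of the quantities $1/\gamma,\Lambda$ introduced below.

The problem is

$$\min_{w\in\mathbb R^d}\ f(w):=\frac1n\sum_{i=1}^nf_i(w).\tag{P}$$

Each $f_i$ is continuously differentiable, and $f$ is $L$-smooth and attains its minimum $f^*$. Write $F=f-f^*$. The initial point satisfies $F(w_0)\le\Delta$ for a known $\Delta>0$. Smoothness gives the weak growth inequality

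$$\|\nabla f(w)\|^2\le2LF(w).\tag{1}$$

The Hessian exists almost everywhere. We set $\tau=\operatorname{ess\,sup}_w\operatorname{tr}\nabla^2f(w)\le Ld$.

**Definition 3.1 (Sharpness).** Let $f$ be convex. Fix a minimizer $w^*$ and a positive $D\ge\|w_0-w^*\|$. For real $m\ge1$, let

$$\mathcal S(m)=\inf\Big\{\mathbb EF(w^*+U):\ U=U(Z),\ \ \mathbb E\|U-DZ/\sqrt m\|^2\le D^2\Big\}.$$

This is the loss caused by a Gaussian perturbation of $w^*$, after a correction as large as $m$ coordinates of that perturbation.

**Lemma 3.2.** *The function $\mathcal S$ is nonincreasing, and $\mathcal S(m)\le\tau D^2/(2m)$. If $f$ depends only on an orthogonal projection of rank $m$, then $\mathcal S(m)=0$. In particular $\mathcal S(d)=0$.*

**Definition 3.3.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for every event $E$ and all datasets $X,X'$ that differ in one record.

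---

**Algorithm 1** DP-SGD-GC with parameters $T,B,C,\eta,\sigma$

For $t=0,\dots,T-1$:

1. Put each index in $\mathcal B_t$ independently with probability $B/n$, and draw $Z_t\sim\mathcal N(0,I_d)$.
2. Set $w_{t+1}=w_t-\frac\eta B\big(\sum_{i\in\mathcal B_t}\operatorname{clip}_C\nabla f_i(w_t)-C\sigma Z_t\big)$.

Release the iterates and their average $\bar w=\frac1T\sum_{t<T}w_t$.

---

**Theorem 3.4** (Abadi et al., 2016, Theorem 1). *There are absolute constants $c_1>0$ and $c_2\ge1$ such that Algorithm 1 is $(\epsilon,\delta)$-DP whenever $\epsilon<c_1(B/n)^2T$ and $\sigma\ge c_2B\sqrt{T\log(1/\delta)}/(n\epsilon)$.*

Replacing a record is a deletion followed by an insertion, so the choice of neighboring relation affects only the constants.

## 4 Main Theoretical Results

**Assumption 4.1.** *For some $G>0$ and $k\in[2,\infty]$,*

$$\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f(w)\|^k\Big)^{1/k}\le G\qquad\forall w\in\mathbb R^d.$$

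For $k=\infty$ the left side is a maximum. Each exponential in (LT) is at most $en$, so (LT) implies the case $k=\infty$ with $G=\rho\sqrt{\log(en)}$. All utility statements below use Assumption 4.1. Privacy holds for arbitrary data.

Put $r=1-1/k$, $\Lambda=1+L\Delta/G^2$ and $\mathcal R(m)=GD(\sqrt m/N)^r$. Our bounds involve three dimensions:

$$d_{\rm eff}=\min\{m\in[d]:\mathcal S(m)\le\mathcal R(m)\},\qquad d_{\rm tr}=\max\{1,\tau\Delta/G^2\},\qquad d_0=d^{k/(2k-1)}.$$

---

**Proof sketch:**

- For convex $f$, we compare the iterates with a martingale that follows most of the injected noise and has small loss. A run tuned to any $m\ge d_{\rm eff}$ then has error about $\mathcal R(m)$. It ends within distance about $D\sqrt{d/m}$ of $w_0$.
- At that distance, the objective can be evaluated privately to accuracy about $\mathcal R(1)\sqrt{d/m}$. This resolves the error $\mathcal R(m)$ exactly when $m\ge d_0$.
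- The accuracy with which a gradient norm can be evaluated does not depend on distance. Hence $d_0$ is absent from the nonconvex bound.

---

We begin with a single run. Write $h=\eta T$ and $N_0=B\sqrt T/\sigma$, and suppose that

$$\eta\le1/(32L),\qquad BT\ge\Lambda N_0^2,\qquad N_0\le N.\tag{2}$$

**Proposition 4.2 (One convex run).** *Let $f$ be convex and assume (2). Let $d_{\rm eff}\le m\le d$ and $\phi=\sqrt m/N_0\le1$. If $C\ge80(G\phi^{-1/k}+LD)$ and $h\le D/(C\phi)$, then with probability at least $0.97$,*

$$F(\bar w)\le400D^2/h\qquad\text{and}\qquad\|\bar w-w_0\|\le41D\sqrt{d/m}.$$

**Proposition 4.3 (One nonconvex run).** *Assume (2) and $x:=\sqrt{d_{\rm tr}}/N_0\le10^{-6}$. Suppose that $4G\le Cx^{1/(2k-1)}\le8G$ and $\Delta/2\le hCGx\le\Delta$. Then with probability at least $0.95$,*

$$\min_{t<T}\|\nabla f(w_t)\|^2\le2000\,G^2x^{1-1/(2k-1)}.$$

To compare $M$ runs with total failure probability $\gamma\in(0,1)$, we estimate their objective values.

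**Proposition 4.4 (Private evaluation).** *There is an explicit $K=\widetilde O(M\log(2M))$ with the following property. For each $w$ with $\|w-w_0\|\le41n\sqrt d\,\Delta/G$, there is an $(\epsilon/(2M),0)$-DP estimate $\hat f(w)$. If $N\ge K$, then with probability at least $1-\gamma/(2M)$,*

$$|\hat f(w)-(f(w)-f(w_0))|\le W(w):=KGN^{-r}\|w-w_0\|.$$

Let $g_C(w)=\frac1n\sum_i\operatorname{clip}_C\nabla f_i(w)$.

---

**Algorithm 2** Privately tuned DP-SGD-GC

**Input:** $L,G,k,\Delta,\epsilon,\delta,\gamma$, and any batch size $B\in[1,n]$.

1. Form all pairs $(C,h)$ such that $C/G\in[4,160\Lambda n]$ and $hG^2/\Delta\in[1/(160\Lambda),n^2]$ are integer powers of two.
2. Run Algorithm 1 independently $\lceil\log(2/\gamma)\rceil$ times for each pair. With $M$ the total number of runs, use
$$T=\lceil\max\{32,2/c_1\}\Lambda n^2\rceil,\qquad\eta=h/T,\qquad\sigma=2Mc_2B\sqrt{T\log(M/\delta)}/N.$$
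3. *For excess risk:* the candidates are $w_0$ and the averages $\bar w$ within distance $41n\sqrt d\,\Delta/G$ of $w_0$. Return a candidate $w_{\rm priv}$ minimizing $\hat f+W$.
4. *For gradient norm, instead of step 3:* select $w_{\rm priv}$ among all $MT$ iterates $w_t$, $t<T$, by the exponential mechanism. Use budget $\epsilon/2$ and loss $\|g_{C_0}(w)\|$, where $C_0=4GN^{1/k}$.

---

**Theorem 4.5 (Main theorem).** *Algorithm 2 is $(\epsilon,\delta)$-DP. There is $\mathcal L=\widetilde O(1)$ such that each of the following holds with probability at least $1-\gamma$.*

- *If $f$ is convex and $N\ge\mathcal L$, then*
$$f(w_{\rm priv})-f^*\le\widetilde O\big(GD\varphi^{1-1/k}+LD^2\varphi\big),\qquad\varphi=\frac{\sqrt{d_{\rm eff}+d_0}}{n\epsilon}.$$
- *If $N\ge\mathcal L\sqrt{d_{\rm tr}}$, then, without convexity,*
$$\|\nabla f(w_{\rm priv})\|^2\le\widetilde O\Big(G^2\Big(\frac{\sqrt{d_{\rm tr}}}{n\epsilon}\Big)^{1-1/(2k-1)}\Big).$$

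*For $\gamma=(10\Lambda nd)^{-c}$ with a large absolute constant $c$, both bounds hold in expectation, after adding $\Delta/n^2$ to the first.*

**Remark 4.1.** Under (LT), the two bounds become

$$\widetilde O\Big((\rho D+LD^2)\frac{\sqrt{d_{\rm eff}}+d^{1/4}}{n\epsilon}\Big)\qquad\text{and}\qquad\widetilde O\Big(\frac{\rho\sqrt{\tau\Delta}+\rho^2}{n\epsilon}\Big).$$

Regard $L,\rho,D,\Delta$ as constants, as Fang et al. do. Since $d_{\rm eff}\le d$ and $\tau\le Ld$, neither bound is worse than theirs. Our conditions on $N$ fail only when their bound is $\widetilde\Omega(1)$. If $\tau=O(1)$, Lemma 3.2 gives $d_{\rm eff}=O(N^{2/3})$. At $d=N^2$ our bounds are then $\widetilde O(N^{-1/2})$ and $\widetilde O(N^{-1})$, while theirs do not vanish.

**Remark 4.2.** For smooth Lipschitz losses with $\tau$ comparable to $Ld$, variance reduction is faster than the second bound. The output of any other private method can be added to the candidates in step 4, after splitting the privacy budget. The selection argument then gives the smaller of the two gradient norms, up to an additive $\widetilde O(GN^{-r})$.

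## 5 The Price of Adaptation

In this section $w_0=0$ and $\delta\le10^{-3}/n$. Put $t_0=\sqrt{2\log(10^4n)}$ and $\ell=\lceil(256t_0)^2\rceil=\widetilde O(1)$.

For the convex statements, fix $G,k,D$ and take $L=G/D$ and $\Delta=GD/2$. The lower bounds then also apply to larger $L$ and $\Delta$. Let $\mathcal P(m)$ be the class of convex problems with these parameters and $d_{\rm eff}\le m$. For an algorithm $\mathcal A$, define

$$\operatorname{err}(m)=\inf\{\alpha:\ \Pr[F(\mathcal A(X))\le\alpha]\ge0.9\ \text{ for all }X\in\mathcal P(m)\}.$$

By Markov's inequality, the worst expected excess risk on $\mathcal P(m)$ is at least $\operatorname{err}(m)/10$.

**Theorem 5.1.** *Let $\mathcal A$ be any $(\epsilon,\delta)$-DP algorithm, and let $m$ be an integer with $\ell\le m\le\min\{d,N^2\}$. Then:*

- *(a) $\operatorname{err}(m)=\widetilde\Omega(\mathcal R(m))$.*
- *(b) Either $\operatorname{err}(\ell)=\widetilde\Omega(\mathcal R(m))$, or $\operatorname{err}(m)\ge\frac16\mathcal R(1)\sqrt{d/m}$.*

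The reason for (b) is that high accuracy on certain very flat problems forces a private algorithm to output a vector of large norm. About $1/\epsilon$ records can penalize that norm, and privacy prevents the algorithm from reliably noticing them.

**Corollary 5.2 ($d_0$ is optimal).** *Let $d_0\le N^2$, $d_1\ge\ell$ and $\kappa\ge1$. If an $(\epsilon,\delta)$-DP algorithm has $\operatorname{err}(m)\le\kappa\mathcal R(\max\{m,d_1\})$ for every $m\in[d]$, then $d_1=\widetilde\Omega(d_0/\kappa^6)$.*

An algorithm may prefer to do better on the flattest problems and pay more elsewhere. Theorem 5.1 gives the correct exchange rate.

**Proposition 5.3.** *Let $N\ge\mathcal L$. Given $D$ and $m_0\in[1,d_0]$, there is an $(\epsilon,\delta)$-DP algorithm with*

$$\operatorname{err}(m)=\begin{cases}\widetilde O(\mathcal R(m_0)),&m\le m_0,\\ \widetilde O\big(\mathcal R(m)+\mathcal R(1)\sqrt{d/m_0}\big),&m>m_0.\end{cases}$$

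Finally, the nonconvex bound is optimal even among algorithms that know $\tau$.

**Theorem 5.4.** *Fix $G,k,L,\Delta,\tau$ with $1\le d_{\rm tr}=\tau\Delta/G^2\le N^2$. Let $m=\lfloor(d_{\rm tr}N^{2r})^{1/(1+r)}\rfloor$, and suppose that $\max\{\ell,\tau/L\}\le m\le d$. For every $(\epsilon,\delta)$-DP algorithm, there is a problem with these parameters on which the output $w$ satisfies, with probability at least $0.98$,*

$$\|\nabla f(w)\|^2=\widetilde\Omega\big(G^2(\sqrt{d_{\rm tr}}/N)^{1-1/(2k-1)}\big).$$

**Remark 5.1.** For $k=\infty$, all hard instances have convex $L$-smooth losses $f_i$ and satisfy (LT) with $\rho=G$. The lower bounds therefore hold under the exact hypotheses of Fang et al.

## 6 Conclusion and Future Work

Privately tuned DP-SGD-GC exploits flatness without being told about it. For the gradient norm this costs only logarithms. For the excess risk it raises the effective dimension to $d^{k/(2k-1)}$, and no private algorithm can avoid that cost.

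Several questions remain. We use $\widetilde O(\Lambda n^2)$ iterations, more than Fang et al., and have not optimized the logarithms. The term $LD^2\varphi$ is not shown to be necessary when $LD\gg G$. Theorem 5.4 does not settle the nonconvex rate in low dimension.

## Appendix A Lemmas

### A.1 Standard facts

We use the following facts from Dwork & Roth (2014).

- Privacy parameters add under adaptive composition.
- A scalar of sensitivity $S$, plus Laplace noise of scale $S/\epsilon'$, is $(\epsilon',0)$-DP.
- For $J$ candidates and a loss of sensitivity $S$, the $(\epsilon',0)$-DP exponential mechanism has excess loss at most $(2S/\epsilon')\log(J/\gamma')$ with probability at least $1-\gamma'$.
- If $\mathcal A$ is $(\epsilon,\delta)$-DP and $X,X'$ differ in $b\le1/\epsilon$ records, then

$$\Pr[\mathcal A(X)\in E]\le e\Pr[\mathcal A(X')\in E]+eb\delta.\tag{3}$$

### A.2 Gaussian perturbation and clipping

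**Lemma A.1.** *For all $w$ and $s\ge0$, $\mathbb Ef(w+sZ)\le f(w)+\tau s^2/2$.*

*Proof.* Gaussian integration by parts applies because $\nabla f$ is Lipschitz. For $s>0$ it gives $\frac{d}{ds}\mathbb Ef(w+sZ)=s\,\mathbb E\operatorname{tr}\nabla^2f(w+sZ)\le s\tau$. ∎

*Proof of Lemma 3.2.* Let $m'\ge m$. If $U$ is feasible for $m$, then $\sqrt{m/m'}\,U$ is feasible for $m'$, and by convexity its loss is no larger. For the trace bound, take $U=DZ/\sqrt m$ and apply Lemma A.1. If $f$ depends only on a rank-$m$ projection $\Pi$, take $U=(I-\Pi)DZ/\sqrt m$. ∎

**Lemma A.2.** *Let $C\ge4G$ and $\beta=G(2G/C)^{k-1}$, with $\beta=0$ if $k=\infty$. At every point:*

- *(i) $\|g_C-\nabla f\|\le\beta+(\|\nabla f\|-C/2)_+$.*
- *(ii) If $\|\nabla f\|\ge C/2$, then $\langle g_C,\nabla f\rangle\ge\frac C4\|\nabla f\|$.*

*Proof.* Clipping moves $\nabla f_i$ by

$$(\|\nabla f_i\|-C)_+\le(\|\nabla f_i-\nabla f\|-C/2)_++(\|\nabla f\|-C/2)_+.$$

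Averaging and using $(y-c)_+\le y^k/c^{k-1}$ gives (i). For $k=\infty$ the first term on the right is zero.

Clipping is $1$-Lipschitz, so $\|g_C-\operatorname{clip}_C\nabla f\|\le G$. In case (ii) this gives $\langle g_C,\nabla f\rangle\ge(C/2-G)\|\nabla f\|$, and $G\le C/4$. ∎

### A.3 Fingerprinting

**Lemma A.3.** *Let $\delta,t_0,\ell$ be as in Section 5. Let $b=\lfloor1/\epsilon\rfloor$, and let $j,q$ be integers with $1\le j\le n/b$ and $\ell\le q\le d$. Let $\Pi$ project onto the first $q$ coordinates. Associate a record with each vector in the unit ball of $\mathbb R^q$. Let $X(x_1,\dots,x_j)$ contain $b$ copies of the record of each $x_i$, with all other records fixed.*

*For every $(\epsilon,\delta)$-DP algorithm there are $x_1,\dots,x_j,u$ in that ball such that:*

- *(i) $\langle x_i,u\rangle\ge1/8$ for all $i$.*
- *(ii) With probability at least $0.98$, the output $w$ on $X(x_1,\dots,x_j)$ satisfies $\max_i|\langle x_i,w\rangle|\le2jt_0\|\Pi w\|/\sqrt q$.*

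*Proof.* Draw $\mu,\xi_1,\dots,\xi_j$ independently from $\mathcal N(0,I_q)$. Set

$$z_i=\mu+\xi_i,\qquad x_i=z_i/\max\{\|z_i\|,2\sqrt q\},\qquad u=\mu/(2\sqrt q).$$

Gaussian and chi-squared tail bounds show that, except with probability $4ne^{-q/128}<0.01$, we have for all $i$

$$\|\mu\|,\|z_i\|\le2\sqrt q,\qquad\|\mu\|^2\ge3q/4,\qquad\langle\xi_i,\mu\rangle\ge-q/4.$$

On this event $\|u\|\le1$ and (i) holds.

Let $v=\Pi w/\|\Pi w\|$, with $v=0$ if $\Pi w=0$. Replacing $\xi_i$ by an independent copy changes $b$ records and makes the output independent of $\xi_i$. Apply (3) conditionally on all the Gaussian vectors, and then average. This gives

$$\Pr[|\langle v,\xi_i\rangle|>t_0]\le2e\cdot e^{-t_0^2/2}+eb\delta.$$

The Gaussian vector $\omega=\mu-\sum_l\xi_l$ is uncorrelated with every $z_i$. It is therefore independent of $(z_1,\dots,z_j)$, and hence of $v$. So $|\langle v,\omega\rangle|\le t_0\sqrt{j+1}$, except with probability $2e^{-t_0^2/2}$.

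These $j+1$ failure probabilities sum to less than $0.01$. Outside the failure events, the identity $z_i=\omega+\sum_l\xi_l+\xi_i$ gives

$$|\langle v,z_i\rangle|\le t_0(\sqrt{j+1}+j+1)\le4jt_0.$$

Thus $\|u\|\le1$, (i) and the inequality in (ii) hold together with probability at least $0.98$. Fix a realization of the Gaussian vectors whose conditional probability is at least this large. ∎

## Appendix B Proofs for Section 4

Let $\mathcal F_t$ be generated by the randomness before step $t$. Algorithm 1 can be written as

$$w_{t+1}=w_t-\eta\big(g_C(w_t)+\zeta_t\big)+\frac s{\sqrt T}Z_t,\qquad s=\frac{hC}{N_0}.$$

Given $\mathcal F_t$, the sampling error $\zeta_t$ is independent of $Z_t$, has mean zero, and has second moment at most $C^2/B$.

### B.1 Proof of Proposition 4.2

The hypotheses give

$$s\le D/\sqrt m,\qquad\beta\le G\phi^r,\qquad\mathcal R(m)\le GD\phi^r,\qquad hG\phi^r\le D/80.\tag{4}$$

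*The comparator.* Let $Z=T^{-1/2}\sum_{t<T}Z_t$. By monotonicity, $\mathcal S(D^2/s^2)\le\mathcal S(d_{\rm eff})\le\mathcal R(m)$. Hence some $U=U(Z)$ satisfies

$$\mathbb E\|U-sZ\|^2\le D^2,\qquad\mathbb EF(w^*+U)\le2\mathcal R(m).$$

Define

$$u_t=w^*+\mathbb E[U\mid\mathcal F_t],\qquad y_t=\mathbb E[sZ-U\mid\mathcal F_t],\qquad v_t=w_t-u_t.$$

Jensen's inequality gives $\mathbb EF(u_t)\le2\mathcal R(m)$. Moreover $v_0=w_0-w^*+y_0$ and

$$v_{t+1}=v_t-\eta g_C(w_t)-\eta\zeta_t+(y_{t+1}-y_t).$$

The last increment depends only on $Z_0,\dots,Z_t$. Given $\mathcal F_t$, it is centered and independent of $\zeta_t$.

*One step.* Lemma A.2(i), inequality (1) and $(a-C/2)_+\le a^2/(2C)$ yield

$$\|g_C-\nabla f\|\le\beta+LF/C,\qquad\|g_C\|^2\le(2\|\nabla f\|+\beta)^2\le16LF+2\beta^2.$$

Suppose that $\|v_t\|\le20D$. Convexity and $C\ge80LD$ give

$$\langle g_C(w_t),v_t\rangle\ge\tfrac34F(w_t)-F(u_t)-20D\beta.$$

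Put $Y_t=\|v_t\|^2+\eta\sum_{i<t}F(w_i)$. Since $\eta\le1/(32L)$, on the event $\|v_t\|\le20D$ we obtain

$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\le2\eta F(u_t)+40\eta D\beta+2\eta^2\beta^2+\frac{\eta^2C^2}B+\mathbb E\big[\|y_{t+1}-y_t\|^2\mid\mathcal F_t\big].\tag{5}$$

*Stopping.* Let $\nu$ be the first $t\le T$ with $Y_t>400D^2$, or $T$ if there is none. Orthogonality of martingale increments gives

$$Y_0+\sum_{t<T}\mathbb E\|y_{t+1}-y_t\|^2\le2D^2+2\mathbb E\|y_T\|^2\le4D^2.$$

Inequality (5) applies for $t<\nu$, and its right side is nonnegative. Summing it and using (2) and (4),

$$\mathbb EY_\nu\le4D^2+4h\mathcal R(m)+40Dh\beta+2h^2\beta^2+s^2\le6D^2.$$

By Markov's inequality, with probability at least $0.985$ we have $Y_t\le400D^2$ for all $t\le T$. On this event convexity gives $F(\bar w)\le400D^2/h$. On the same event,

$$\|\bar w-w_0\|\le21D+\Big\|\frac1T\sum_{t<T}\mathbb E[U\mid\mathcal F_t]\Big\|.$$

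The last term has $L^2$ norm at most $D+s\sqrt d\le2D\sqrt{d/m}$. It therefore exceeds $20D\sqrt{d/m}$ with probability at most $0.01$. ∎

### B.2 Proof of Proposition 4.3

Let $a_t=\min\{\|\nabla f(w_t)\|,C/2\}$. If $\|\nabla f(w_t)\|\le C/2$, apply Lemma A.2(i). Otherwise apply part (ii) and $\|g_C\|\le C$. In both cases,

$$\langle\nabla f(w_t),g_C(w_t)\rangle\ge(a_t^2-\beta^2)/2,\qquad\|g_C(w_t)\|^2\le4a_t^2+2\beta^2.$$

Use Lemma A.1 for the Gaussian part of the step and smoothness for the rest:

$$\mathbb E[F(w_{t+1})\mid\mathcal F_t]\le F(w_t)-\frac\eta4a_t^2+\eta\beta^2+\frac{L\eta^2C^2}{2B}+\frac{\tau s^2}{2T}.$$

Both $L/(BT)$ and $\tau/N_0^2$ are at most $G^2x^2/\Delta$. Also $\beta^2\le G^2x^{1-1/(2k-1)}$. Summing over $t$ gives

$$\frac1T\sum_{t<T}\mathbb Ea_t^2\le\frac{4\Delta}h+4\beta^2+\frac{4hC^2G^2x^2}\Delta\le12CGx+4\beta^2\le100G^2x^{1-1/(2k-1)}.$$

With probability at least $0.95$, some $t$ therefore has $a_t^2\le2000G^2x^{1-1/(2k-1)}\le G^2/5$. For this $t$ we have $a_t<C/2$, so $a_t=\|\nabla f(w_t)\|$. ∎

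### B.3 Proof of Proposition 4.4

Set $\hat f(w_0)=0$. For $w\ne w_0$, let $y_i=f_i(w)-f_i(w_0)$, with mean $\bar y$, and let $V=G\|w-w_0\|$. Minkowski's inequality along the segment from $w_0$ to $w$ gives $(\frac1n\sum_i|y_i-\bar y|^k)^{1/k}\le V$. Smoothness and (1) give

$$|\bar y|\le\sqrt{2L\Delta}\,\|w-w_0\|+\tfrac L2\|w-w_0\|^2\le Y:=22\Lambda n\sqrt d\,V.\tag{6}$$

Put $\theta=VN^{-r}$ and $Q(z)=\frac1n\sum_i\operatorname{clip}_{2N\theta}(y_i-z)$. The function $Q$ is nonincreasing and has sensitivity $4N\theta/n$ on arbitrary data. As in Lemma A.2(i),

$$|Q(z)-(\bar y-z)|\le\theta\qquad\text{whenever }|z-\bar y|\le N\theta.\tag{7}$$

Bisect $[-Y,Y]$ for $I=\lceil\log_2(44\Lambda n^2\sqrt d)\rceil$ rounds. In each round, add Laplace noise of scale $8MI\theta$ to the value of $Q$ at the midpoint. Keep the right half if the result is positive, and the left half otherwise. Return the final left endpoint. This procedure is $(\epsilon/(2M),0)$-DP.

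Let $K=3+8MI\log(2MI/\gamma)$. With probability at least $1-\gamma/(2M)$, all the noise values have magnitude at most $(K-3)\theta$. By (7), monotonicity and $K\le N$, the noisy value then has the sign of $\bar y-z$ whenever $|z-\bar y|\ge(K-1)\theta$.

So the left endpoint never exceeds $\bar y+(K-1)\theta$, and the right endpoint never falls below $\bar y-(K-1)\theta$. The final interval has length at most $V/n\le\theta$. The error is thus at most $K\theta=W(w)$. ∎

### B.4 Proof of Theorem 4.5

Each run is $(\epsilon/(2M),\delta/M)$-DP by Theorem 3.4, and either selection step costs at most $\epsilon/2$. This proves privacy. The parameters satisfy (2), with $M=\widetilde O(1)$ and $N/N_0=\widetilde O(1)$.

*Convex case.* Take $m=\max\{d_{\rm eff},d_0\}$ and $\phi=\sqrt m/N_0\ge1/n$. Put $\alpha=GD\phi^r+LD^2\phi$. We show that, with probability at least $1-\gamma/2$, some candidate has $F+2W=\widetilde O(\alpha)$.

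If $\alpha\ge\min\{\Delta,LD^2/2\}$, then $w_0$ is such a candidate. Otherwise $\phi<1$ and $D<n\Delta/G$. Choose the dyadic values

$$C\in[1,2)\cdot80(G\phi^{-1/k}+LD),\qquad h\in(\tfrac12,1]\cdot D/(C\phi).\tag{8}$$

They belong to the grid, because

$$4G\le C\le160\Lambda nG,\qquad\frac\Delta{160\Lambda G^2}\le\frac1{160L}\le\frac{D^2}{320\alpha}\le h\le\frac{n^2\Delta}{G^2}.$$

With probability at least $1-\gamma/2$, one repetition at this pair satisfies the conclusion of Proposition 4.2. Its average $\bar w$ is a candidate, and $F(\bar w)=O(\alpha)$. Since $m^{1+r}\ge d_0^{1+r}=d$,

$$W(\bar w)\le41K\mathcal R(1)\sqrt{d/m}\le41K\mathcal R(m)\le41K\alpha.$$

With probability at least $1-\gamma/2$, all the estimates of Proposition 4.4 are accurate. Then every candidate $w$ satisfies

$$F(w_{\rm priv})\le F(w_0)+\hat f(w_{\rm priv})+W(w_{\rm priv})\le F(w)+2W(w).\tag{9}$$

This proves the first bound.

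*Nonconvex case.* For large enough $\mathcal L$ we have $1/n\le x\le10^{-6}$. The dyadic choices in Proposition 4.3 then satisfy $4\le C/G\le8n$ and $1/16\le hG^2/\Delta\le n$, so they belong to the grid. With probability at least $1-\gamma/2$, some iterate has a gradient norm $a$ with $a^2\le2000G^2x^{1-1/(2k-1)}\le G^2/5$.

By Lemma A.2(i), the selection loss of this iterate is at most $a+GN^{-r}$. The loss has sensitivity $2C_0/n$. Hence, except with probability $\gamma/2$,

$$\|g_{C_0}(w_{\rm priv})\|\le a+GN^{-r}\big(1+32\log(2MT/\gamma)\big)<G\le C_0/4,$$

where the strict inequality holds for large enough $\mathcal L$. Lemma A.2(ii) now forces $\|\nabla f(w_{\rm priv})\|<C_0/2$. Part (i) then gives $\|\nabla f(w_{\rm priv})\|\le a+\widetilde O(GN^{-r})$. Since $2r\ge1-1/(2k-1)$, the second bound follows.

*Expectation.* By (6), every candidate in step 3 has $F\le10^3\Lambda n^2d\,\Delta$. For the stated $\gamma$, the failure event contributes at most $\Delta/n^2$.

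In step 4, $\|\nabla f(w_{\rm priv})\|$ is at most $\sqrt{2L\Delta}$ plus $L$ times the total length of all steps of all runs. A step has length at most $\eta nC+hC\|Z_t\|/\sqrt T$, because $N_0\ge1$. Also $LhC\le160\Lambda^2n^3G$. So the gradient norm has $L^4$ norm at most $GM\operatorname{poly}(\Lambda,n,d)$. By Cauchy–Schwarz, the failure event contributes at most $G^2/n$ when $c$ is large, and the stated bound absorbs this term. ∎

## Appendix C Proofs for Section 5

For an integer $m$ with $\ell\le m\le\min\{d,N^2\}$, set

$$b=\lfloor1/\epsilon\rfloor,\qquad j=\Big\lfloor\frac{\sqrt m}{256t_0}\Big\rfloor\ge1,\qquad p=\frac{jb}n,\qquad A=\frac G4p^{-1/k},\qquad a=Ap.$$

Then $(j+1)b\le n$ and $\sqrt m/(1024t_0N)\le p\le\sqrt m/N$. Consequently

$$\widetilde\Omega\big(G(\sqrt m/N)^r\big)\le a\le G(\sqrt m/N)^r.\tag{10}$$

### C.1 Proofs of Theorem 5.1(a) and Theorem 5.4

Fix $\lambda>0$ and apply Lemma A.3 with $q=m$. The record of $x$ is $\frac\lambda2\|\Pi w\|^2-A\langle x,w\rangle$, and the remaining records are $\frac\lambda2\|\Pi w\|^2$. With $\bar x=\frac1j\sum_ix_i$,

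$$\nabla f(w)=\lambda\Pi w-a\bar x,\qquad F(w)=\|\nabla f(w)\|^2/(2\lambda).$$

Assumption 4.1 holds because $Ap^{1/k}+Ap\le G$.

Lemma A.3(i) gives $\|\bar x\|\ge1/8$. By part (ii), with probability at least $0.98$ the vector $y=\lambda\Pi w/a$ satisfies $|\langle\bar x,y\rangle|\le\|y\|/128$. On this event,

$$\|\nabla f(w)\|^2=a^2\|y-\bar x\|^2\ge a^2\Big(\|y\|^2-\frac{\|y\|}{64}+\frac1{64}\Big)\ge\frac{a^2}{100}.\tag{11}$$

For Theorem 5.1(a), take $\lambda=a/D\le L$. Then $D\bar x$ is a minimizer, and Lemma 3.2 places the problem in $\mathcal P(m)$. By (11), $F(w)\ge aD/200$, and (10) finishes the proof.

For Theorem 5.4, the given $m$ is at most $N^2$. Take $\lambda=\tau/m\le L$. The Hessian trace is $\tau$, and

$$F(0)\le a^2m/\tau\le G^2m^{1+r}N^{-2r}/\tau\le\Delta.$$

By (10) and (11), the squared gradient norm is $\widetilde\Omega(G^2(d_{\rm tr}/N^2)^{r/(1+r)})$. This is the claim, since $2r/(1+r)=1-1/(2k-1)$. ∎

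### C.2 Proof of Theorem 5.1(b)

Let $\psi(z)$ equal $0$ for $z\le0$, $z^2/2$ for $0\le z\le1$, and $z-1/2$ for $z\ge1$. This function is convex, nondecreasing, $1$-Lipschitz and $1$-smooth.

*Two datasets.* Apply Lemma A.3 with $q=d$. The record of $x$ is

$$AD\,\psi\big(1/16-\langle x,w\rangle/D\big),$$

and the remaining records are zero. Call the resulting dataset $X$.

Put $p'=b/n$, $A'=\frac G4(p')^{-1/k}$ and $\varrho=2D\sqrt{d/m}$. Obtain $X'$ from $X$ by replacing $b$ zero records with the penalty

$$A'D\,\psi\big((\|w\|-\varrho)/D\big).$$

*Membership in the classes.* In both datasets, the $k$-th power mean of the norms $\|\nabla f_i(w)\|$ is at most $Ap^{1/k}+A'(p')^{1/k}=G/2$. So Assumption 4.1 holds.

The penalty has radial curvature at most $A'/D$ and tangential curvature at most $A'/\varrho\le A'/D$. Both objectives are therefore convex and smooth, with constant $(Ap+A'p')/D\le L$. Both are nonnegative and vanish at $w^*=Du$.

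Let $m'\in\{\ell,m\}$, and let $U$ be the projection of $DZ/\sqrt{m'}$ onto the ball of radius $D\sqrt{d/m'}$. It is feasible in Definition 3.1, because $\mathbb E(\|Z\|-\sqrt d)_+^2\le\operatorname{Var}\|Z\|\le1$.

This projection only shrinks the vector, and $\langle x_i,u\rangle\ge1/8$. The records of the $x_i$ therefore contribute to $\mathbb EF(w^*+U)$ at most

$$aD\max_i\mathbb E\Big(-\frac{\langle x_i,Z\rangle}{\sqrt{m'}}-\frac1{16}\Big)_+\le aDe^{-m'/512}\le\frac{GD}n\le\mathcal R(m').$$

Taking $m'=\ell$ shows that $X\in\mathcal P(\ell)$. For $m'=m$ we have $\|w^*+U\|\le\varrho$, so the penalty vanishes and $X'\in\mathcal P(m)$.

*Accuracy on $X$ forces a large output.* Suppose that the inequality in Lemma A.3(ii) holds and that $\|w\|\le2\varrho$. Then

$$|\langle x_i,w\rangle|\le8jt_0D/\sqrt m\le D/32\quad\text{for all }i,$$

so the excess risk on $X$ is at least $aD\psi(1/32)=aD/2048$.

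If $\operatorname{err}(\ell)\ge aD/2048$, the first alternative holds by (10). Otherwise the output on $X$ has norm greater than $2\varrho$ with probability at least $0.88$.

*A large output is costly on $X'$.* In the latter case, (3) shows that the output on $X'$ has norm greater than $2\varrho$ with probability at least $0.88/e-b\delta>0.3$. Since $\varrho/D\ge2$ and $p'\ge1/(2N)$, such an output has excess risk at least

$$A'p'D\,\psi(\varrho/D)\ge\frac{GN^{-r}}8\cdot\frac{3\varrho}4\ge\frac16\mathcal R(1)\sqrt{d/m}.$$

This is the second alternative. ∎

### C.3 Proof of Corollary 5.2

For $m\ge d_1$ we have $\mathcal R(m)/\mathcal R(d_1)\ge(m/d_1)^{1/4}$. Also $\operatorname{err}(\ell)\le\kappa\mathcal R(d_1)$. Hence some integer $m\ge d_1$ with $m=\widetilde O(\kappa^4d_1)$ violates the first alternative of Theorem 5.1(b).

If $m>d_0$, the claim follows. Otherwise the theorem applies and gives $\mathcal R(1)\sqrt{d/m}\le6\kappa\mathcal R(m)$. This says that $d\le36\kappa^2m^{1+r}$, so $m\ge d_0/(36\kappa^2)$. ∎

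### C.4 Proof of Proposition 5.3

Run Algorithm 2 for excess risk with $\gamma=0.05$. Repeat the case distinction of Section B.4 with $m=m_0$; it now involves only known quantities. In the first case put $\tilde w=w_0$. In the second, let $\tilde w$ be the average of the first run at the pair (8). Return $\tilde w$ if

$$\|\tilde w-w_0\|\le41D\sqrt{d/m_0}\qquad\text{and}\qquad\hat f(\tilde w)-W(\tilde w)\le\hat f(w_{\rm priv})+W(w_{\rm priv}),$$

and return $w_{\rm priv}$ otherwise. The first test ensures that $\tilde w$ is a candidate. The rule only post-processes quantities that are already private.

Work on the success event of Section B.4. Since $L=G/D$ and $\Delta=GD/2$, we have $\min\{\alpha,\Delta\}\le2GD\phi^r$. By (9) and the two tests, the returned point has excess risk

$$\widetilde O\big(\mathcal R(\max\{d_{\rm eff},d_0\})+\mathcal R(1)\sqrt{d/m_0}\big).$$

As $\mathcal R(d_0)=\mathcal R(1)\sqrt{d/d_0}\le\mathcal R(1)\sqrt{d/m_0}$, this gives the bound for $m>m_0$.

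Now suppose that $d_{\rm eff}\le m_0$. With probability at least $0.97$, the point $\tilde w$ passes the first test and has $F(\tilde w)=\widetilde O(\mathcal R(m_0))$. This is immediate in the first case and follows from Proposition 4.2 in the second. The point can then fail the second test only if $f(w_{\rm priv})<f(\tilde w)$. The total failure probability is at most $0.08$, which proves the bound for $m\le m_0$. ∎
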